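\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\fin}{\hfill$\Box$}
\newcommand{\method}[2]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\columnwidth}\textbf{#1}\par\smallskip #2\end{minipage}}\par\medskip}

\begin{document}

\title{Worst-Case Convergence Time of Probabilistic Swarm Guidance under
Unforeseen, Connected Motion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic swarm guidance moves agents among $n$ bins using Markov matrices
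that have the desired formation $\bT>0$ as their stationary distribution. We ask
how fast such a chain can converge when the motion constraints change at every
time instant and are not known in advance. The constraints are assumed to be
symmetric, connected at each instant, and independent of the controller's random
choices. The worst case is governed by
$R=\max_i 1/\bT[i]+\min_{t}\sum_i|1/\bT[i]-t|$. We construct a randomized design
that, given the initial distribution, reduces the expected $\chi^2$ error by a
factor $\varepsilon$ in $O(R\log(1/\varepsilon))$ time instants. For a uniform
formation this is linear in $n$, whereas the standard guarantee on time-varying
graphs is quadratic. An open-loop variant, which needs no estimate of the swarm
distribution and no communication, mixes all initial distributions at once in
$O(R\log n\log(R/\varepsilon))$ time instants. Both designs use only exchanges
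between disjoint pairs of bins. Conversely, suppose that no bin holds more than
half of the formation. Then, in the worst case, every pairwise design needs
$\Omega(R)$ time instants, and every causal design with arbitrary
$\bT$-preserving matrices needs $\Omega(R/(\log^2 n\log R))$.
\end{abstract}

\section{Introduction}

A swarm with a very large number of agents can be guided into a formation without
assigning a target to any agent. The space is divided into bins, the formation is
described by a probability vector $\bT$ over the bins, and each agent draws its
next bin from a Markov matrix \cite{AB12,BCH}. Bandyopadhyay, Chung, and Hadaegh
\cite{BCH} let both the matrix and the motion constraints vary with time, which
gives an inhomogeneous Markov chain (IMC). One would like such a chain to be:
\begin{itemize}
\item Formation-preserving: Every matrix has $\bT$ as its stationary
distribution. No step can then move the distribution away from $\bT$, even if the
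step was computed from wrong data.
\item Causal: The matrix used now does not depend on future motion constraints.
\item Fast: The convergence time grows as slowly as possible with the number of
bins, which is large for a finely resolved shape.
\end{itemize}
This paper determines, for each formation in which no bin holds more than half of
the mass, how far the third requirement is compatible with the first two in the
worst case. The answer is exact up to a constant for matrices made of pairwise
exchanges, and up to logarithmic factors for general matrices.

\subsection{Literature Review}

The fastest mixing IMC is posed as a design goal in \cite[Sec.~III-B]{BCH}, where
the coefficient of ergodicity of a power of the current matrix is minimized, one
matrix at a time. No rate is derived for that design. The general rate bound
\cite[Thm.~5]{BCH} involves products of $n$ transition probabilities, so the
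contraction it guarantees is exponentially small in $n$.

Much more is known when the constraint graph is fixed. The fastest mixing
reversible homogeneous chain solves a convex program \cite{BDX}, and its mixing
time is controlled by the vertex conductance \cite{OZ}. An IMC whose matrices need
not preserve $\bT$ can mix in twice the diameter \cite{OZ}. The effect of
requiring invariance is studied for lifted chains in \cite{ATS}. Any permutation
of the vertices can be realized by $O(n)$ rounds of swaps along matchings
\cite{ACG}, and momentum gives linear-time average consensus \cite{Ols}. These
fast constructions rely on the graph staying the same. Acceleration has recently
been extended to slowly varying networks \cite{Dvi}.

For graphs that may change arbitrarily, Nedi\'c, Olshevsky, Ozdaglar, and
Tsitsiklis \cite{NOOT} choose doubly stochastic matrices, using local feedback,
that reduce the variance by a factor $\varepsilon$ in $O(n^2\log(1/\varepsilon))$
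steps. Sauerwald and Zanetti \cite{SZ} show that lazy random walks on connected
graphs with a common stationary distribution $\bT$ mix in $O(n/\min_i\bT[i])$
steps, which is again $O(n^2)$ for uniform $\bT$. These two results are the
closest to ours. Load balancing in dynamic networks has similar upper bounds
\cite{DFGN,GMPS}, and matching-based algorithms need $\Omega(n^2)$ rounds against
an adversary that observes the loads \cite{DFGN}. Adversaries that cannot observe
the random choices have been studied for information spreading in \cite{Aug}.
There, information can be copied, whereas agents cannot.

Our analysis borrows three known ideas: Moser's method of recovering an
algorithm's random bits from a short record of its execution \cite{Moser}, the
random projection of the cut-matching game \cite{KRV}, and the addition of
resistances in series \cite{LP}.

\subsection{Main Contributions}

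Throughout, the constraint graph is undirected and connected at every instant, it
is seen in full when its instant arrives, and it does not react to the design's
random choices. Let $R$ be the quantity in the abstract.

Our first contribution is a causal design that reduces the expected $\chi^2$ error
of a given initial distribution by a constant factor every $O(R)$ instants
(Corollary~\ref{cor:feedback}). A uniform formation has $R=n$, so the quadratic
bound becomes linear, with no logarithmic loss. The main tool is a one-step
rearrangement along a path, called the pump, which stores a random bit in the
positions of virtual tokens. The positions can hold only $n$ bits, and this forces
useful exchanges to occur at a constant rate however the graph changes.

Second, we give an open-loop design that mixes every initial distribution, at the
price of logarithmic factors (Theorem~\ref{thm:open}).

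Third, we prove that $R$ is the right quantity whenever $\max_i\bT[i]\le1/2$.
Pairwise designs need $\Omega(R)$ instants even on a fixed graph
(Theorem~\ref{thm:lowerpair}). Causal designs with arbitrary formation-preserving
matrices need $\Omega(R/(\log^2n\log R))$ instants (Theorem~\ref{thm:lowerall}).
We are not aware of an earlier subquadratic bound for causal formation-preserving
designs, or of earlier bounds that are tight for each nonuniform formation.

Section~\ref{sec:prelim} formulates the problem, Section~\ref{sec:construct}
builds the matrices, and Section~\ref{sec:alg} presents and analyzes the two
designs. Section~\ref{sec:lower} contains the lower bounds. Examples and open
questions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\begin{table}[h]
\caption{Main symbols}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline\hline
$\theta_i$, $r_i$ & Desired mass $\bT[i]$ of bin $i$, and its reciprocal\\
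$\rho$, $R$ & Mismatch and resistance of the formation (Definition~\ref{def:R})\\
$G_k$, $\bs M_k$ & Constraint graph and Markov matrix at instant $k$\\
$\bs x_k$, $\bs y_k$ & Distribution, and its density relative to $\bT$\\
$V$ & Variance with respect to $\bT$ (Definition~\ref{def:error})\\
$q$, $J$, $D$ & Exchange size, current, and dissipation\\
\hline
\end{tabular}
\end{table}

\subsection{Notations}

Probability vectors are row vectors, and functions on the bins are column vectors.
For a set $\mathcal S$ of bins, $\bs x(\mathcal S)=\sum_{i\in\mathcal S}\bs x[i]$.
We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The identity matrix is $\mathbf I$
and the all-ones vector is $\mathbf 1$. The letters $c$ and $C$ denote positive
absolute constants.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\begin{definition}\label{def:R}\textit{(Formation and Resistance)}
There are $n\ge4$ bins. The formation is a probability vector $\bT$ with entries
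$\theta_i>0$. In the terms of \cite{BCH}, we consider a swarm that is already
inside the recurrent bins. Let $r_i=1/\theta_i$ and $\rmax=\max_ir_i$. The
mismatch of a set $\mathcal S$ of bins is
\[
\rho(\mathcal S)=\min_{t\in\mathbb R}\sum_{i\in\mathcal S}|r_i-t|,
\]
where the minimum is attained at a median. Let $\rho$ be the mismatch of the set
of all bins. The resistance of the formation is $R=\rmax+\rho$. Note that
$R\ge\rmax\ge n$.\fin
\end{definition}

\begin{definition}\textit{(Motion Constraints and Admissible Matrices)}
A constraint sequence $G_1,G_2,\ldots$ is an arbitrary sequence of connected
undirected graphs on the bins. A row-stochastic matrix $\bs M_k$ is admissible at
instant $k$ if $\bT\bs M_k=\bT$, and $\bs M_k[i,\ell]=0$ whenever $i\ne\ell$ are
not adjacent in $G_k$. Zero diagonal entries are allowed. The distribution evolves
by $\bs x_k=\bs x_{k-1}\bs M_k$, and $\bs U_k=\bs M_1\cdots\bs M_k$.\fin
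\end{definition}

\begin{definition}\textit{(Causal Design)}
A causal design chooses an admissible $\bs M_k$ as a function of $\bT$, $\bs x_0$,
$G_1,\ldots,G_k$, and a random seed. These data determine $\bs x_{k-1}$, so exact
feedback of the distribution is included. The design is open-loop if it does not
use $\bs x_0$.\fin
\end{definition}

\begin{assumption}\label{as:oblivious}
The constraint sequence does not depend on the seed. It may depend on $\bT$, on
$\bs x_0$, and on the design itself. Some assumption of this kind is needed for
our upper bounds, in view of the quadratic lower bound in \cite{DFGN}.\fin
\end{assumption}

\begin{definition}\label{def:error}\textit{(Convergence Error)}
For $\bs y\in\mathbb R^n$ let $V(\bs y)=\sum_i\theta_i(y_i-\bT\bs y)^2$. The
relative density of a probability vector $\bs x$ has entries
$y_i=\bs x[i]/\theta_i$. The error of $\bs x$ is
\[
\chi^2(\bs x)=\sum_i\frac{(\bs x[i]-\theta_i)^2}{\theta_i}=V(\bs y).
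\]
It satisfies $\|\bs x-\bT\|_1^2\le\chi^2(\bs x)$. It also bounds the Hellinger
distance, since
$D_H(\bs x,\bT)^2:=\frac12\sum_i(\sqrt{\bs x[i]}-\sqrt{\theta_i})^2\le\frac12\chi^2(\bs x)$.\fin
\end{definition}

If $\bs M_k$ is reversible, meaning that
$\theta_i\bs M_k[i,\ell]=\theta_\ell\bs M_k[\ell,i]$, then the relative density
evolves by $\bs y_k=\bs M_k\bs y_{k-1}$. For any row-stochastic $\bs Q$ with
$\bT\bs Q=\bT$, the law of total variance gives
\begin{equation}\label{eq:diss}
V(\bs y)-V(\bs Q\bs y)=\sum_iD_i,\qquad
D_i=\theta_i\sum_{\ell<\ell'}\bs Q[i,\ell]\,\bs Q[i,\ell']\,(y_\ell-y_{\ell'})^2 .
\end{equation}
We call a decrease of $V$ a \emph{dissipation}.

\subsection{Problem Statement}

Following \cite{NOOT}, we measure speed by the time needed to reduce the variance
by a fixed factor. The \emph{convergence time} of a design is the least $k$ such
that
\begin{equation}\label{eq:time}
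\E\,\chi^2(\bs x_k)\le\chi^2(\bs x_0)/100
\end{equation}
for every $\bs x_0$ and every constraint sequence. The problem is to find
$T^\star(\bT)$, the least convergence time of a causal design, together with a
design that attains it.

\subsection{Outline of the Algorithm}

Averaging two adjacent bins dissipates little when their relative densities are
close, and the constraints may keep only such bins adjacent. We therefore place
virtual tokens on bins of low density and select a bin of high density, called the
sink. Swaps move the tokens, along with the low density they mark, toward the
sink. When a token is next to the sink, the two bins are averaged.

No token follows a planned route, because the graph may be replaced after each
step. Progress is proved by counting instead. Swaps between bins of unequal mass
are imperfect, and this is the source of the term $\rho$.

\section{Construction of Markov Matrices}\label{sec:construct}

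\subsection{Swaps and Merges}

\begin{definition}\textit{(Pairwise Matrix)}
An exchange of size $q\in[0,\min(\theta_i,\theta_\ell)]$ on the edge $\{i,\ell\}$
sets $\bs M[i,\ell]=qr_i$ and $\bs M[\ell,i]=qr_\ell$. A pairwise matrix consists
of exchanges on disjoint edges of $G_k$, with all remaining probability on the
diagonal. It is reversible and admissible. The exchange is a \emph{swap} if
$q=\min(\theta_i,\theta_\ell)$, and a \emph{merge} if $q=1/(r_i+r_\ell)$. Let
$T^\star_{\rm pair}(\bT)$ be the least convergence time of a causal design that
uses only pairwise matrices.\fin
\end{definition}

\begin{theorem}\label{thm:exchange}
Consider one exchange in a pairwise matrix $\bs M$. Let $\bs y'=\bs M\bs y$, let
$d=y_i-y_\ell$, and let $J=qd$ be the current from $i$ to $\ell$. Let $D$ be the
decrease of $\theta_iy_i^2+\theta_\ell y_\ell^2$, so that $V(\bs y)-V(\bs y')$ is
the sum of $D$ over the exchanges.
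\begin{enumerate}
\item[(a)] For every exchange, $D\ge|r_i-r_\ell|J^2$.
\item[(b)] For a swap, $(y'_\ell-y_i)^2\le|r_i-r_\ell|\,D$.
\item[(c)] For a merge, $d^2=(r_i+r_\ell)D$, and each of the two values changes by
at most $|d|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $q>0$. Since $y_i'=y_i-r_iJ$ and $y_\ell'=y_\ell+r_\ell J$,
\[
D=2Jd-(r_i+r_\ell)J^2=(2/q-r_i-r_\ell)J^2 .
\]
Part (a) follows from $1/q\ge\max(r_i,r_\ell)$, and it is an equality for a swap.
For a swap, $y'_\ell-y_i=J(r_\ell-\max(r_i,r_\ell))$, which gives (b). For a merge,
$D=J^2/q=qd^2$, and both new values lie between the old ones.
\end{proof}

Thus a swap carries a value from one bin to the other, and any distortion of that
value is accompanied by dissipation.

\subsection{The Pump}

Suppose that each bin holds at most one token. Tokens exist only in the
controller's memory.

\begin{definition}\label{def:pump}\textit{(Pump)}
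Let $p_1,\ldots,p_L$ be a simple path whose last bin holds no token. Write its
occupancy as a binary word, with $1$ for a token.
\begin{enumerate}
\item If the first letter is $1$, toss a fair coin $\beta\in\{0,1\}$. Otherwise set
$\beta=0$.
\item Skip the first $\beta$ letters. Cut the rest, from left to right, into
pieces $0$, $10$, and $11$. This is possible in exactly one way, because the word
ends in $0$.
\item On each piece $10$, swap the two bins and move the token forward, so that
the piece becomes $01$.
\end{enumerate}
The swaps are disjoint, so they form a single pairwise matrix.\fin
\end{definition}

For example, the word $1110100$ is cut as $11|10|10|0$ if $\beta=0$ and becomes
$1101010$. It is cut as $(1)|11|0|10|0$ if $\beta=1$ and becomes $1110010$.

\begin{theorem}\label{thm:pump}
The word after the pump determines both $\beta$ and the word before the pump.
\end{theorem}

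\begin{proof}
The new word consists of $\beta$ letters $1$, followed by pieces $0$, $01$, and
$11$. Read it from right to left. A final $0$ must be the piece $0$. A final $1$ in
a word of length at least two must end a piece of length two. Remove that piece and
repeat. The process ends with the empty word if $\beta=0$, and with the word $1$ if
$\beta=1$. Replacing each piece $01$ by $10$ restores the old word.
\end{proof}

\section{Guidance Algorithm for Shape Formation}\label{sec:alg}

Both designs run in phases of $64n$ instants. One phase is given in
\textbf{Method~1}. We write $V_+(\bs z)=\sum_i\theta_i(z_i)_+^2$ and
$\nu=\lfloor n/4\rfloor$, so that $\nu\ge n/7$.

\method{Method 1: One Phase, with Input $\bs y\in\mathbb R^n$}{
If $V(\bs y)=0$, use $\mathbf I$ throughout. Otherwise, let $y_{\rm med}$ be the
$\lceil n/2\rceil$-th smallest entry of $\bs y$. Set
$\bs z=\pm(\bs y-y_{\rm med}\mathbf 1)$, with the sign that makes $V_+(\bs z)$
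larger, and set $\sigma=\sqrt{V_+(\bs z)}$. Place tokens on $\lceil n/2\rceil$ bins
with $z_i\le0$. Initially no sink is pending. At each of the $64n$ instants:
\begin{enumerate}
\item If no sink is pending, check whether $\nu$ merges have been made or
$V_+(\bs z)<\sigma^2/2$. If so, the phase is \emph{idle} from now on and uses
$\mathbf I$. If not, draw a sink $v$ with probability
$\theta_v(z_v)_+^2/V_+(\bs z)$. It is now pending.
\item Draw a bin $u$ uniformly. If $u=v$, use $\mathbf I$ and end the instant.
Otherwise let $u=p_1,\ldots,p_L,v$ be the lexicographically first shortest path
from $u$ to $v$ in the current graph.
\item If $p_L$ holds a token, merge $p_L$ with $v$ and delete that token. The sink
is now \emph{served} and is no longer pending.
\item If $p_L$ held no token, apply the pump to $p_1,\ldots,p_L$.
\item Output the resulting pairwise matrix $\bs M$, and set
$\bs z\leftarrow\bs M\bs z$.
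\end{enumerate}}

\method{Method 2: Design for a Given Initial Distribution}{
Run Method~1 repeatedly. The input of each phase is the relative density of the
current distribution.}

Each instant requires one shortest-path search and $O(n)$ further arithmetic
operations.

\subsection{Main Result: Convergence Analysis}

Fix a phase with $V(\bs y)>0$. By Assumption~\ref{as:oblivious}, its graphs can be
regarded as fixed. Since $V(\bs y)\le\sum_i\theta_i(y_i-y_{\rm med})^2$, we have
\begin{equation}\label{eq:sigma}
\sigma^2\ge V(\bs y)/2 .
\end{equation}
Let $v_1,v_2,\ldots$ be the sinks, and let $w_j=z_{v_j}/\sigma>0$ be the normalized
value of $v_j$ when it is drawn. The pump never touches the pending sink, so this
value is unchanged until the sink is served. Let $W$ be the sum of $w_j$ over the
served sinks. We first show that $W$ is usually of order $n$, unless much has
already been dissipated.

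\begin{theorem}\label{thm:delivery}
For every constraint sequence, with probability at least $2/3$, the phase ends with
$V_+(\bs z)<\sigma^2/2$ or with $W\ge n/56$.
\end{theorem}

\begin{proof}
Let $N$ be the number of coins tossed by the pumps. We first prove that
\begin{equation}\label{eq:moment}
\E\,2^{N-2W}\le2^{4.5n}.
\end{equation}
Draw the bins $u$ of all $64n$ instants in advance, and condition on them. A
\emph{history} is the list of outcomes of the sink draws and coin tosses. Its
\emph{record} consists of:
\begin{enumerate}
\item[(i)] the set of instants at which merges occur, of size $s\le\nu$;
\item[(ii)] the served sinks $v_1,\ldots,v_s$;
\item[(iii)] the sink that is pending at the end, or a blank if there is none;
\item[(iv)] the final set of bins that hold tokens.
\end{enumerate}

The record determines the history. If a sink is pending at the end, then no instant
is idle. Otherwise the idle instants are those after the last merge. Hence
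(i)--(iii) give the sink, and therefore the path, at every non-idle instant. Now
start from (iv) and go backward in time. At a merge, put a token back on $p_L$. If
$u=v$, do nothing. At every other non-idle instant, Theorem~\ref{thm:pump} gives
the previous token positions and the coin, if one was tossed.

A sink is drawn only when $V_+(\bs z)\ge\sigma^2/2$. So $v_j$ is drawn with
probability at most $2w_j^2\theta_{v_j}\le2^{2w_j}\theta_{v_j}$, where we used
$2w^2\le4^w$ for $w\ge0$. Bounding the probability of the pending sink by $1$, we
see that a history has probability at most $2^{-N+2W}\prod_{j\le s}\theta_{v_j}$.
Distinct histories have distinct records, and $\sum_v\theta_v=1$. The conditional
expectation of $2^{N-2W}$ is therefore at most
\[
\sum_{\text{records}}\ \prod_{j\le s}\theta_{v_j}
\le(n+1)\,2^n\sum_{s\le n/4}\binom{64n}{s}
\le2^{2n}(256e)^{n/4}\le2^{4.5n}.
\]
The binomial estimate is Remark~\ref{rem:binom} in the Appendix. This proves
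(\ref{eq:moment}), and we now drop the conditioning.

We exclude three events.
\begin{itemize}
\item The event $N-2W\ge7.5n$ has probability at most $2^{-3n}$, by
(\ref{eq:moment}) and Markov's inequality.
\item Call an instant \emph{good} if it is idle, or if $u\ne v$ and $u$ holds a
token. At a non-idle instant, at least $\lceil n/2\rceil-(\nu-1)-1\ge n/4$ bins
other than the sink hold tokens. So each instant is good with conditional
probability at least $1/4$. By Theorem~\ref{thm:hoeffding}(a) in the Appendix,
there are fewer than $8n$ good instants with probability at most $e^{-2n}$.
\item At most $\nu$ sinks are drawn, and each has $w_j<1/4$ with conditional
probability at most $2(1/4)^2=1/8$. By Markov's inequality, $\nu/2$ or more of them
do so with probability at most $1/4$.
\end{itemize}
For $n\ge4$ these probabilities add up to less than $1/3$. Suppose that none of the
events occurs, and that $V_+(\bs z)\ge\sigma^2/2$ at the end. If the phase became
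idle, then $\nu$ sinks were served, so $W\ge\nu/8\ge n/56$. If it did not, then
every good instant had a merge or a coin toss. Hence $N\ge8n-\nu\ge7.75n$, and so
$W>n/8$.
\end{proof}

Next, we convert a large value of $W$ into dissipation.

\begin{theorem}\label{thm:phase}
Let $c_0=10^{-6}$. For every input $\bs y$ and every constraint sequence, let
$\bs y'$ be the result of applying the matrices of one phase to $\bs y$ in order.
Then
\[
\E\,V(\bs y')\le\Bigl(1-\frac{c_0n}{R}\Bigr)V(\bs y).
\]
\end{theorem}

\begin{proof}
We may assume $V(\bs y)>0$. Let $D_{\rm tot}=V(\bs y)-V(\bs y')\ge0$. The mean
$\bT\bs z$ is conserved, so $D_{\rm tot}$ equals the decrease of
$\sum_i\theta_i(z_i)_+^2+\sum_i\theta_i(z_i)_-^2$ over the phase. By Jensen's
inequality, neither sum can increase. If the phase ends with
$V_+(\bs z)<\sigma^2/2$, then (\ref{eq:sigma}) gives $D_{\rm tot}\ge V(\bs y)/4$.

Suppose instead that $W\ge n/56$. Define the value of a token to be the entry of
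$\bs z$ at its current bin. Initially this value is at most $0$. Let $d_j$ be the
difference $z_{v_j}-z_{p_L}$ just before the $j$th merge. Then $\sigma w_j$ is at
most $|d_j|$ plus the total variation of the value of the token deleted in that
merge. Different merges delete different tokens.

A token's value can change in two ways before the token is deleted. It may be moved
by a swap, which is covered by Theorem~\ref{thm:exchange}(b). It may also sit on
the sink during the $j$th merge, in which case it changes by at most $|d_j|$. Each
exchange affects at most one surviving token. Writing $D_e$ for the dissipation of
the exchange $e$ on $\{i,\ell\}$, we obtain
\[
\sigma W\le\sum_{\text{swaps}}\sqrt{|r_i-r_\ell|D_e}
+2\sum_{\text{merges}}\sqrt{2\rmax D_e}.
\]
The swaps of one instant are disjoint, and
$|r_i-r_\ell|\le|r_i-t|+|r_\ell-t|$ for every $t$. So their values of
$|r_i-r_\ell|$ add up to at most $\rho$. The Cauchy--Schwarz inequality now gives
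\[
\sigma^2W^2\le(64n\rho+8\nu\rmax)D_{\rm tot}\le64nR\,D_{\rm tot}.
\]
By (\ref{eq:sigma}), $D_{\rm tot}\ge nV(\bs y)/(128\cdot56^2R)$.

Since $n\le R$, the last bound also holds in the first case. By
Theorem~\ref{thm:delivery} it holds with probability at least $2/3$, and
$\frac23/(128\cdot56^2)>c_0$.
\end{proof}

\begin{corollary}\label{cor:feedback}
Under Assumption~\ref{as:oblivious}, for every $\bT>0$, every $\bs x_0$, and every
constraint sequence, Method~2 satisfies
\[
\E\,\chi^2(\bs x_k)\le\Bigl(1-\frac{c_0n}{R}\Bigr)^{\lfloor k/(64n)\rfloor}\chi^2(\bs x_0).
\]
For $0<\varepsilon\le1/2$, the right-hand side is at most
$\varepsilon\chi^2(\bs x_0)$ once $k\ge CR\ln(1/\varepsilon)$. In particular,
$T^\star(\bT)\le T^\star_{\rm pair}(\bT)\le CR$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:phase} to each complete phase, conditionally on the earlier
ones. By (\ref{eq:diss}), an incomplete phase cannot increase the error. The
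remaining claims follow because $n\le R$.
\end{proof}

\subsection{Open-Loop Design}

We now remove the need to know the distribution. As in \cite{KRV}, each phase is
run on a random projection of the product of the earlier matrices.

\method{Method 3: Open-Loop Design}{
Start with $\bs Y=\mathrm{diag}(\sqrt{r_1},\ldots,\sqrt{r_n})$. At the beginning of
each phase, draw $\bs g$ uniformly from $\{-1,1\}^n$ and run Method~1 with input
$\bs Y\bs g$. After each instant $k$, set $\bs Y\leftarrow\bs M_k\bs Y$.}

The objective used in \cite{BCH} is the coefficient of ergodicity
$\tau_1(\bs U)=\frac12\max_{i,\ell}\|\bs U[i,\cdot]-\bs U[\ell,\cdot]\|_1$.

\begin{theorem}\label{thm:open}
Let $0<\varepsilon\le1/2$ and $k\ge CR\ln n\,\ln(R/\varepsilon)$. Under
Assumption~\ref{as:oblivious}, for every $\bT>0$ and every constraint sequence,
Method~3 satisfies
\[
\E\,\tau_1(\bs U_k)^2\le\E\max_{\bs x_0}\chi^2(\bs x_0\bs U_k)\le\varepsilon .
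\]
\end{theorem}

\begin{proof}
After instant $k$, column $\alpha$ of $\bs Y$ is $\sqrt{\theta_\alpha}$ times the
relative density of row $\alpha$ of $\bs U_k$. Let
\[
\Phi=\sum_\alpha V(\bs Y[\cdot,\alpha])=\sum_\alpha\theta_\alpha\chi^2(\bs U_k[\alpha,\cdot]).
\]
This quantity starts at $n-1$ and never increases.

Condition on the past at the beginning of a phase, and put $\bs y=\bs Y\bs g$. Then
$\E V(\bs y)=\Phi$, and $V(\bs y)\le n\Phi$ by the Cauchy--Schwarz inequality. Let
$\mathcal G$ be the event that
\[
(y_\ell-y_{\ell'})^2\le8\ln n\,\|\bs Y[\ell,\cdot]-\bs Y[\ell',\cdot]\|_2^2
\qquad\text{for all }\ell,\ell'.
\]
By Theorem~\ref{thm:hoeffding}(b) and a union bound, $\mathcal G$ fails with
probability at most $n^{-2}$. Hence
$\E[V(\bs y)1_{\mathcal G}]\ge(1-1/n)\Phi\ge3\Phi/4$.

Let $\bs Q$ be the matrix by which the whole phase multiplies column vectors. By
(\ref{eq:diss}), there are weights $\kappa_{\ell\ell'}\ge0$, determined by $\bs Q$,
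such that every vector $\bs f$ dissipates
$\sum\kappa_{\ell\ell'}(f_\ell-f_{\ell'})^2$. Summing over the columns of $\bs Y$
shows that $\Phi$ decreases by
$\sum\kappa_{\ell\ell'}\|\bs Y[\ell,\cdot]-\bs Y[\ell',\cdot]\|_2^2$. On
$\mathcal G$, this is at least $(V(\bs y)-V(\bs Q\bs y))/(8\ln n)$. We apply
Theorem~\ref{thm:phase} conditionally on $\bs g$, and find that the expected
decrease of $\Phi$ is at least $c_0n\Phi/(11R\ln n)$.

By convexity, $\chi^2(\bs x_0\bs U_k)$ is largest when $\bs x_0$ is a point mass,
so it is at most $\rmax\Phi$. Therefore
\[
\E\max_{\bs x_0}\chi^2(\bs x_0\bs U_k)
\le R^2\Bigl(1-\frac{c_0n}{11R\ln n}\Bigr)^{\lfloor k/(64n)\rfloor}\le\varepsilon .
\]
Finally, $\tau_1(\bs U_k)\le\max_\alpha\|\bs U_k[\alpha,\cdot]-\bT\|_1$, which gives
the first inequality.
\end{proof}

\begin{corollary}\textit{(Finite Swarm)}
Let $m$ agents start in arbitrary fixed bins and run Method~3, with either a common
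seed or private seeds. Given the seeds, let them sample their transitions
independently. Under the conditions of Theorem~\ref{thm:open}, their empirical
distribution $\bs\mu_k$ satisfies $\E D_H(\bs\mu_k,\bT)^2\le n/m+\varepsilon$.
\end{corollary}

\begin{proof}
Condition on the seeds, and let $\bar{\bs x}$ be the average of the agents'
distributions at instant $k$. Then $\bs\mu_k[i]$ has mean $\bar{\bs x}[i]$ and
variance at most $\bar{\bs x}[i]/m$. Hence
$\E D_H(\bs\mu_k,\bar{\bs x})^2\le n/(2m)$. Convexity and Theorem~\ref{thm:open}
give $\E D_H(\bar{\bs x},\bT)^2\le\varepsilon/2$. The claim follows from the
triangle inequality and $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\begin{remark}\textit{(Information Used by an Agent)}
An agent that runs Method~3 needs its own bin, a common clock, $\bT$, and the
current constraint graph. It stores $O(n^2)$ numbers and exchanges no messages.
This is less information than in \cite{BCH}, where the whole constraint sequence is
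known beforehand and the swarm distribution is estimated. On the other hand, the
averaging rules in \cite{NOOT,DFGN,GMPS} see only a neighborhood in the current
graph, and our results do not apply to that model.\fin
\end{remark}

\section{Lower Bounds on the Convergence Time}\label{sec:lower}

\begin{assumption}\label{as:half}
In this section $\max_i\theta_i\le1/2$. The bins are labeled so that
$\theta_1\ge\cdots\ge\theta_n$.\fin
\end{assumption}

All the lower bounds use the same initial distribution. With congruences modulo
$3$, let
\[
\mathcal E=\{i:i\equiv1\},\qquad
\mathcal F=\{i<n:i\equiv2\},\qquad
\mathcal S=\{i:i\equiv0\}.
\]
The ordering gives $\bT(\mathcal E)\ge1/3$. The bins with $i\equiv2$ have mass at
least $(1-\theta_1)/3\ge1/6$. Removing bin $n$ loses at most half of this mass, so
$\bT(\mathcal F)\ge1/12$. Let $\bs x_0$ be $\bT$ conditioned on $\mathcal E$. Then
$\chi^2(\bs x_0)\le2$. Also $\bs x_0\le3\bT$, and admissible matrices preserve this
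inequality, so all relative densities stay in $[0,3]$.

The Cauchy--Schwarz inequality gives
$\chi^2(\bs x)\ge(\bT(\mathcal F)-\bs x(\mathcal F))^2/\bT(\mathcal F)$. By Jensen's
inequality,
\begin{equation}\label{eq:criterion}
\E\,\bs x_k(\mathcal F)\le\tfrac1{24}
\quad\Longrightarrow\quad
\E\,\chi^2(\bs x_k)\ge\tfrac1{48}>\tfrac1{100}\chi^2(\bs x_0).
\end{equation}

The set $\mathcal S$ retains a fixed fraction of the mismatch, up to a term of
order $\rmax$. Indeed, replace each $r_i$ with $i\le3\lfloor n/3\rfloor$ by
$r_{3\lceil i/3\rceil}$. Since the $r_i$ are sorted, the changes add up to at most
$2\rmax$. At most two bins are left over. Hence
$\rho\le3\rho(\mathcal S)+4\rmax$, that is,
\begin{equation}\label{eq:RS}
R\le3\rho(\mathcal S)+5\rmax .
\end{equation}

When $G_k$ is a path, every admissible matrix is reversible, because the stationary
flow across each edge must balance. For an edge $e$ from $i$ to its right neighbor
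$\ell$, put $q_e=\theta_i\bs M_k[i,\ell]$ and $J_e=q_e(y_i-y_\ell)$, where
$\bs y=\bs y_{k-1}$. Then every function $\bs\varphi$ on the bins satisfies
\begin{equation}\label{eq:flux}
(\bs x_k-\bs x_{k-1})\bs\varphi=\sum_{e=(i,\ell)}J_e(\varphi_\ell-\varphi_i).
\end{equation}

\subsection{Pairwise Matrices}

\begin{theorem}\label{thm:lowerpair}
Under Assumption~\ref{as:half}, $T^\star(\bT)>\rmax/72$ and
$T^\star_{\rm pair}(\bT)>R/4000$. Each bound is attained on a constant constraint
sequence, so it also holds for designs that know the future constraints.
\end{theorem}

\begin{proof}
Let every $G_k$ be the star centered at bin $n$. Mass enters $\mathcal F$ only from
the center, which holds at most $3\theta_n$. Hence
$\bs x_k(\mathcal F)\le3k/\rmax$, and (\ref{eq:criterion}) proves the first bound.

For the second bound, pair the $j$th heaviest bin of $\mathcal S$ with the $j$th
lightest, for $j\le|\mathcal S|/2$. Give the pair $e=\{i,\ell\}$ the weight
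$\lambda_e=|r_i-r_\ell|$. These weights add up to $\Lambda=\rho(\mathcal S)$. Let
every $G_k$ be a path that lists $\mathcal E$, then the pairs one after another,
then any unused bins, and then $\mathcal F$. Let $\bs\varphi$ vanish on
$\mathcal E$, increase by $\lambda_e$ across each pair, and stay constant across
all other edges.

The total dissipation is at most $\chi^2(\bs x_0)\le2$. By (\ref{eq:flux}), the
Cauchy--Schwarz inequality, and Theorem~\ref{thm:exchange}(a),
\begin{equation}\label{eq:series}
\Lambda\,\bs x_k(\mathcal F)\le\bs x_k\bs\varphi
\le\sum\lambda_e|J_e|
\le\Bigl(k\Lambda\sum\lambda_eJ_e^2\Bigr)^{1/2}\le\sqrt{2k\Lambda},
\end{equation}
where the sums run over the pairs and the first $k$ instants. So
(\ref{eq:criterion}) gives $T^\star_{\rm pair}>\rho(\mathcal S)/1152$. We take the
slower of the star and the path, and use (\ref{eq:RS}) with
$3\cdot1152+5\cdot72<4000$.
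\end{proof}

\subsection{General Matrices}

Theorem~\ref{thm:exchange}(a) fails for general matrices. A heavy bin can exchange
with both of its neighbors, and they can pass the excess farther along the path.
The next theorem shows that a net current can avoid dissipation in this way only
if the values alternate between high and low over a long stretch. Random
constraints will make such stretches rare.

\begin{definition}\textit{(Block)}
Let $K$ be a positive even integer. A block consists of $2K+1$ consecutive bins of
a path, locally labeled $-K,\ldots,K$, such that $\theta_i\in[a-\eta,a]$ for
$i\ne0$ and $\theta_0=a+\gamma$ with $\gamma\ge0$. Its weight is
\[
\lambda=\frac1a-\frac1{\theta_0}=\frac{\gamma}{a(a+\gamma)}.
\]
Its sides are $\{1,\ldots,K\}$ and $\{-K,\ldots,-1\}$. A side is \emph{separated}
if the values of $\bs y$ at its odd labels are all strictly larger, or all strictly
smaller, than the values at its even labels.\fin
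\end{definition}

\begin{theorem}\label{thm:block}
Apply an admissible matrix on a path to $\bs y\in[0,3]^n$. For a block, let $J$ be
the sum of the rightward currents on the two edges at bin $0$. Let $D$ be the sum
of the terms $D_i$ in (\ref{eq:diss}) over the block. Then $\lambda|J|\le6$. If
neither side is separated, then
\begin{equation}\label{eq:block}
\lambda|J|\le10\sqrt{K\lambda D}+24K\eta/a .
\end{equation}
\end{theorem}

\begin{proof}
Let $q_i$ be the stationary flow on the edge $(i,i+1)$, and let
$h_i=\theta_i\bs M[i,i]$. All flows inside the block are at most $a$. For $|i|<K$
we have $q_{i-1}+h_i+q_i=\theta_i$ and
\begin{equation}\label{eq:Di}
\theta_iD_i=h_iq_{i-1}(y_i-y_{i-1})^2+h_iq_i(y_{i+1}-y_i)^2
+q_{i-1}q_i(y_{i+1}-y_{i-1})^2 .
\end{equation}
The first claim holds because $|J|\le6a$ and $\lambda\le1/a$. Now suppose that
neither side is separated.

If $h_0\ge\gamma/2$, then the first two terms of (\ref{eq:Di}) show that $D_0$ is
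at least $\lambda/2$ times the sum of the squares of the two currents. Hence
$D\ge\lambda J^2/4$, and (\ref{eq:block}) follows.

So let $h_0<\gamma/2$. By symmetry we may assume $q_0\le q_{-1}$. Since
$q_0+q_{-1}>a+\gamma/2$, we have $q_0>\gamma/2$. Put $d=y_0-y_1$,
$\Delta=q_{-1}-q_0$, and $\pi_i=q_i(a-q_i)$. Then
\begin{equation}\label{eq:split}
J=q_{-1}(y_{-1}-y_1)-\Delta d .
\end{equation}
The third term of (\ref{eq:Di}) gives
$D_0\ge\frac\lambda2q_{-1}^2(y_{-1}-y_1)^2$. So the first term of
(\ref{eq:split}) contributes at most $\sqrt{2\lambda D}$ to $\lambda|J|$. For the
second term, $\Delta\le a-q_0$ implies $\pi_0\ge\gamma\Delta/2$, and hence
\begin{equation}\label{eq:lamDelta}
\lambda\Delta\le\gamma\Delta/a^2\le2\pi_0/a^2 .
\end{equation}
If $\pi_0\le4Ka\eta$ or $d=0$, then $\lambda\Delta|d|\le24K\eta/a$ and we are done.
Otherwise we claim that
\begin{equation}\label{eq:chain}
D\ge\frac{\pi_0d^2}{32aK}.
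\end{equation}
Together with (\ref{eq:lamDelta}) and $\Delta\le a$, the claim gives
$\lambda\Delta^2d^2\le64KD$. Then $\lambda\Delta|d|\le8\sqrt{K\lambda D}$, and
(\ref{eq:block}) follows.

Suppose that (\ref{eq:chain}) fails. We show by induction that, for $0\le j\le K$,
the value $y_j$ is within $|d|/4$ of $y_0$ when $j$ is even, and within $|d|/4$ of
$y_1$ when $j$ is odd. This is trivial for $j\le1$. Assume it for all $j\le i$,
where $1\le i<K$. For $1\le j\le i$ we then have $|y_j-y_{j-1}|\ge|d|/2$, so
(\ref{eq:Di}) gives $h_jq_{j-1}\le4aD_j/d^2$. Since $a-q_j\ge q_{j-1}$,
\[
\pi_j\ge q_{j-1}q_j=q_{j-1}(\theta_j-q_{j-1}-h_j)\ge\pi_{j-1}-a\eta-4aD_j/d^2 .
\]
Iterating this inequality yields
\[
q_{j-1}q_j\ge\pi_0-Ka\eta-4aD/d^2\ge\pi_0/2\qquad(1\le j\le i).
\]
The third term of (\ref{eq:Di}) now gives $(y_{j+1}-y_{j-1})^2\le2aD_j/\pi_0$.
Therefore
\[
\sum_{j=1}^{i}|y_{j+1}-y_{j-1}|\le\sqrt{2aKD/\pi_0}<|d|/4,
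\]
which proves the statement for $i+1$. It follows that the side $\{1,\ldots,K\}$ is
separated, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lowerall}
Under Assumption~\ref{as:half},
\[
T^\star(\bT)\ge\frac{cR}{\ln^2n\,\ln R}.
\]
\end{theorem}

\begin{proof}
We first choose the blocks. Let $K=2\lceil\log_2n\rceil$ and
$n_B=\lfloor|\mathcal S|/(4K)\rfloor$. List $\mathcal S$ from lightest to heaviest,
and cut the first $2Kn_B$ bins of the list into $n_B$ consecutive groups of size
$2K$. Block $b$ has the $b$th heaviest bin of $\mathcal S$ as its center. Its sides
are two fixed halves of group $b$. Let $a_b$ and $a_b-\eta_b$ be the largest and
smallest masses in this group. Let $\lambda_b$ be the weight of the block, and let
$\Lambda=\sum_b\lambda_b$. Since the groups are consecutive in the sorted list,
\begin{equation}\label{eq:eta}
\sum_b\frac{\eta_b}{a_b}\le\sum_b\ln\frac{a_b}{a_b-\eta_b}\le\ln\rmax\le\ln R .
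\end{equation}

We also have
\begin{equation}\label{eq:Lambda}
\rho(\mathcal S)\le4K(\Lambda+\rmax).
\end{equation}
This is clear if $n_B=0$. Otherwise, let $t$ be a median of
$(r_i)_{i\in\mathcal S}$, and let $r^{(b)}$ be the reciprocal mass of the center of
block $b$. Then $\lambda_b=(1/a_b-t)+(t-r^{(b)})$, and both terms are nonnegative.
At most $2K(n_B+1)$ bins of $\mathcal S$ have $r_i>t$. The first $2K$ bins of the
list have $r_i\le\rmax$, and the $2K$ bins that follow group $b$ have
$r_i\le1/a_b$. Hence
\[
\sum_{i\in\mathcal S}(r_i-t)_+\le2K\rmax+2K\sum_b(1/a_b-t).
\]
At most $4Kn_B$ bins of $\mathcal S$ have $r_i<t$, and the centers have the $n_B$
smallest values of $r_i$. Hence
$\sum_{i\in\mathcal S}(t-r_i)_+\le4K\sum_b(t-r^{(b)})$. Adding the two bounds
proves (\ref{eq:Lambda}).

Next we choose the constraints. Let $G_k$ be the path that lists $\mathcal E$, then
the blocks, then the unused bins, and then $\mathcal F$. Within each side of each
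block, the order of the bins is uniformly random and is drawn afresh at every
instant. Let $\bs\varphi$ vanish on $\mathcal E$, increase by $\lambda_b/2$ across
each of the two edges at the center of block $b$, and stay constant across all
other edges. It is constant on every side, so it does not depend on the random
orders.

For a causal design, $\bs y_{k-1}$ is independent of the orders drawn at instant
$k$. A side is separated only if its odd labels hold exactly its $K/2$ strictly
largest values, or exactly its $K/2$ strictly smallest values. This has probability
at most $2/\binom K{K/2}\le2/n$. There are at most $n/2$ sides, so the expected
number of separated sides at each instant is at most $1$.

Now sum (\ref{eq:flux}) over the first $k$ instants and apply
Theorem~\ref{thm:block}. The total dissipation is at most $2$. The Cauchy--Schwarz
inequality and (\ref{eq:eta}) give
\[
\Lambda\,\E\,\bs x_k(\mathcal F)
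\le\tfrac12\Bigl(10\sqrt{2Kk\Lambda}+24kK\ln R+6k\Bigr)
\le8\sqrt{Kk\Lambda}+15kK\ln R .
\]
If $\Lambda>0$ and $k\le10^{-5}\Lambda/(K\ln R)$, the right-hand side is at most
$\Lambda/24$. By (\ref{eq:criterion}), condition (\ref{eq:time}) then fails on
average over the constraint sequence. So it fails for some fixed sequence. Thus
$T^\star\ge10^{-5}\Lambda/(K\ln R)$.

Finally, (\ref{eq:RS}) and (\ref{eq:Lambda}) give $R\le17K(\Lambda+\rmax)$, and
Theorem~\ref{thm:lowerpair} gives $T^\star>\rmax/72$. Hence
$R\le CK^2\ln R\cdot T^\star$.
\end{proof}

Corollary~\ref{cor:feedback} and Theorems~\ref{thm:lowerpair}
and~\ref{thm:lowerall} together answer the problem of Section~\ref{sec:prelim}.

\begin{corollary}\label{cor:summary}
For every formation $\bT>0$ on $n\ge4$ bins with $\max_i\theta_i\le1/2$,
\[
cR\le T^\star_{\rm pair}(\bT)\le CR,
\qquad
c\max\Bigl(\rmax,\frac{R}{\ln^2n\,\ln R}\Bigr)\le T^\star(\bT)\le CR .
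\]
In particular, $T^\star$ is of order exactly $n$ for the uniform formation.
\end{corollary}

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} evaluates $R$ for three families of formations. A
silhouette of constant density has a linear convergence time. A formation with two
equally common density levels of fixed contrast has a quadratic one, up to
logarithmic factors. The transition begins at a contrast of order $1/n$.

\begin{table}[h]
\caption{Resistance of some formations}\label{tab:examples}
\centering
\begin{tabular}{lll}
\hline
Formation & $R$ & Order of $R$\\
\hline\hline
Uniform & $n$ & $n$\\
Uniform, except for $h\le n/2$ bins of double mass & $(n+h)(1+h/2)$ & $n(1+h)$\\
$n/2$ bins of each mass $(1\pm\delta)/n$, with $0\le\delta\le1/2$ &
$n/(1-\delta)+\delta n^2/(1-\delta^2)$ & $n+\delta n^2$\\
\hline
\end{tabular}
\end{table}

\begin{remark}\textit{(Choice of Bins)}
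The resistance depends on the partition, which the designer controls. Suppose that
half of the bins have double mass, so that $R$ is of order $n^2$. Splitting each of
them in two gives a uniform formation with $R=3n/2$. This requires that the agents
can tell the halves apart and that the constraint graphs stay connected. A finer
partition can therefore shorten the worst-case convergence time.\fin
\end{remark}

\begin{remark}\textit{(Large Holding Probabilities Are Slow)}
Let $\bT$ be uniform, and use the fixed path from the proof of
Theorem~\ref{thm:lowerpair}. If all diagonal entries of an admissible matrix are at
least $1/3$, then (\ref{eq:diss}) shows that it dissipates at least
$\frac{2n}3\sum_eJ_e^2$. We may then use (\ref{eq:series}) with $\lambda_e=2n/3$ on
the edges between $\mathcal E$ and $\mathcal F$, of which there are at least $n/3$.
So designs built from such matrices need $\Omega(n^2)$ instants.

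This applies to the matrices of \cite[Method~1 and Sec.~III-B]{BCH}, used without
further modification and with exact feedback. Their diagonal entries are at least
$1-D_H(\bs x_{k-1},\bT)$. The Hellinger distance does not increase, and
$D_H(\bs x_0,\bT)^2=1-\sqrt{\bT(\mathcal E)}<4/9$.\fin
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under connected motion constraints that change without notice but do not react to
the seed, the worst-case speed of formation-preserving guidance is set by the
resistance $R$, provided that no bin holds more than half of the formation. Its
term $\rmax$ reflects the capacity of the lightest bin. Its term $\rho$ reflects
the mixing that occurs when mass passes between bins of different sizes. The pump
attains $O(R)$ without looking ahead.

The results are asymptotic and concern time only. The constants are large and have
not been optimized, and no attempt is made to limit the cost of transitions. Three
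questions remain open: whether the logarithms in Theorems~\ref{thm:open}
and~\ref{thm:lowerall} can be reduced, whether knowledge of future constraints lets
general matrices do substantially better than $R$, and whether similar speed is
possible when each agent sees only a neighborhood in the constraint graph.

\section*{Appendix}

The following standard estimates are used in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:hoeffding}\cite{Hoeff,McD}
\textit{(Hoeffding--Azuma Inequalities)} Let $\lambda>0$.
\begin{enumerate}
\item[(a)] Let $X_1,\ldots,X_t$ be $\{0,1\}$-valued and adapted to a filtration.
If each has conditional mean at least $p$ given the past, then
$\mathbb P(\sum_jX_j\le pt-\lambda)\le e^{-2\lambda^2/t}$.
\item[(b)] If $\bs g$ is uniform on $\{-1,1\}^n$ and $\bs f\in\mathbb R^n$, then
$\mathbb P\bigl((\bs f^T\bs g)^2>\lambda\|\bs f\|_2^2\bigr)\le2e^{-\lambda/2}$.
\end{enumerate}
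\end{theorem}

\begin{remark}\label{rem:binom}\textit{(Binomial Sums)}
For an integer $t$ and a real number $0<x\le t$, we have
$\sum_{s\le x}\binom ts\le(et/x)^x$. Indeed,
$(x/t)^x\sum_{s\le x}\binom ts\le\sum_s\binom ts(x/t)^s\le e^x$.\fin
\end{remark}

\begin{thebibliography}{99}

\bibitem{AB12} B.~A\c{c}\i kme\c{s}e and D.~S. Bayard, ``A Markov chain approach to
probabilistic swarm guidance,'' in \emph{Proc. Amer. Control Conf.}, 2012.

\bibitem{BCH} S.~Bandyopadhyay, S.-J. Chung, and F.~Y. Hadaegh, ``Probabilistic and
distributed control of a large-scale swarm of autonomous agents,'' \emph{IEEE
Trans. Robot.}, vol.~33, no.~5, 2017. Numbering follows arXiv:1403.4134.

\bibitem{BDX} S.~Boyd, P.~Diaconis, and L.~Xiao, ``Fastest mixing Markov chain on a
graph,'' \emph{SIAM Review}, vol.~46, no.~4, 2004.

\bibitem{OZ} S.~Olesker-Taylor and L.~Zanetti, ``Geometric bounds on the fastest
mixing Markov chain,'' arXiv:2111.05816, 2021.

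\bibitem{ATS} S.~Apers, F.~Ticozzi, and A.~Sarlette, ``Lifting Markov chains to mix
faster: Limits and opportunities,'' arXiv:1705.08253, 2017.

\bibitem{ACG} N.~Alon, F.~R.~K. Chung, and R.~L. Graham, ``Routing permutations on
graphs via matchings,'' \emph{SIAM J. Discrete Math.}, vol.~7, no.~3, 1994.

\bibitem{Ols} A.~Olshevsky, ``Linear time average consensus and distributed
optimization on fixed graphs,'' \emph{SIAM J. Control Optim.}, vol.~55, no.~6,
2017.

\bibitem{Dvi} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin,
and A.~Gasnikov, ``Accelerated consensus and decentralized optimization over slowly
varying networks,'' arXiv:2609.33824, 2026.

\bibitem{NOOT} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On
distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans.
Autom. Control}, vol.~54, no.~11, 2009.

\bibitem{SZ} T.~Sauerwald and L.~Zanetti, ``Random walks on dynamic graphs: Mixing
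times, hitting times, and return probabilities,'' in \emph{Proc. ICALP}, 2019.
arXiv:1903.01342.

\bibitem{DFGN} M.~Dinitz, J.~T. Fineman, S.~Gilbert, and C.~Newport, ``Load
balancing with bounded convergence in dynamic networks,'' in \emph{Proc. IEEE
INFOCOM}, 2017.

\bibitem{GMPS} S.~Gilbert, U.~Meir, A.~Paz, and G.~Schwartzman, ``On the complexity
of load balancing in dynamic networks,'' in \emph{Proc. ACM SPAA}, 2021.
arXiv:2105.13194.

\bibitem{Aug} J.~Augustine, C.~Avin, M.~Liaee, G.~Pandurangan, and R.~Rajaraman,
``Information spreading in dynamic networks under oblivious adversaries,'' in
\emph{Proc. DISC}, 2016. arXiv:1607.05645.

\bibitem{Moser} R.~A. Moser, ``A constructive proof of the Lov\'asz local lemma,''
in \emph{Proc. ACM STOC}, 2009.

\bibitem{KRV} R.~Khandekar, S.~Rao, and U.~Vazirani, ``Graph partitioning using
single commodity flows,'' \emph{J. ACM}, vol.~56, no.~4, 2009.

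\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}.
Cambridge Univ. Press, 2016.

\bibitem{Hoeff} W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

\end{thebibliography}

\end{document}
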